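\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hz}{H^1_0(\Omega)}
\newcommand{\Ld}{L^2(\Omega)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essosc}{ess\,osc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{\textbf{Regularity of the optimal obstacle in a unilateral control problem with a source term}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of an elliptic obstacle problem with a source term in dimension $n=2,3$, the control being an unconstrained $H^2$ obstacle. We prove that every locally optimal obstacle is locally $C^{1,1}$ and twice differentiable at every point, for a coercive operator with bounded measurable coefficients, a source in $H^{-1}$ and a target in $L^2$. Suppose in addition that the leading coefficients are $C^{1,\alpha}$ and that the other coefficients and the source are H\"older continuous. Then the obstacle is $C^2$ if $n=2$, and its Hessian is continuous outside countably many Lipschitz curves if $n=3$. An example with $C^\infty$ data shows that this exceptional set can have positive length.
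\end{abstract}

\noindent{\small\textbf{AMS Classification:} 49N60, 49K20, 49J40, 35R35.}

%------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------

In an obstacle control problem one designs an obstacle $\varphi$ so that the solution $\T(\varphi)$ of a variational inequality is close to a target $z$. The map $\T$ is not differentiable, and the optimality conditions contain a multiplier which is only a measure. The smoothness of the optimal design depends on how much this measure can concentrate.

Adams, Lenhart and Yong \cite{ALY} treated an $H^1$ cost without source term. There the optimal obstacle equals its state, and its regularity was studied by Lou \cite{Lou}. Source terms were considered, still with an $H^1$ cost, by Adams and Lenhart \cite{AL} and by Ito and Kunisch \cite{IK}. Bergounioux and Lenhart \cite{BL1,BL2} used $H^2$ obstacles for semilinear and bilateral problems.

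Ghanem \cite{G} studied the cost $\frac12\|\T(\varphi)-z\|_{L^2}^2+\frac\nu2\|\Delta\varphi\|_{L^2}^2$ in dimension $n\le3$, with Lipschitz leading coefficients and a source in $L^2$. His main theorem gives an optimality system, in which $\Delta^2\varphi^*$ is a signed measure, and the regularity $\Delta\varphi^*\in\Hz$. By Sobolev embedding, this yields $C^{1,1/2}$ for $n=3$, and $C^{1,\gamma}$ for all $\gamma<1$ for $n=2$. The sign conditions in that system can be sharpened by the method of Mignot \cite{M}; see \cite{MP,W} for strong stationarity and \cite{CW} for second order conditions in the case of distributed controls. We are not aware of a result giving bounded or continuous second derivatives of $\varphi^*$.

The closest regularity results concern the biharmonic obstacle problem. Its solutions are locally $C^{1,1}$ by Frehse \cite{F}, and $C^2$ in the plane by Caffarelli and Friedman \cite{CF}. We borrow two ideas from these papers: the Hessian of a biharmonic potential is compared with a Newtonian potential, and second differences have a sign at contact points. Their theorems do not apply to our problem. The measure $\Delta^2\varphi^*$ has no sign in general. Moreover, $\varphi^*$ touches the unknown state, whose Hessian jumps across the free boundary, rather than a given smooth function.

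We improve the theorem of \cite{G} as follows, for $n=2,3$ and for all local solutions (Theorem \ref{main}).
\begin{itemize}
\item For bounded measurable coefficients and a source in $H^{-1}$, $\varphi^*$ is locally $C^{1,1}$ and twice differentiable everywhere. In a smooth domain,
\[
\nu\|\varphi^*\|_{W^{2,\infty}}\le C\|\T(\varphi^*)-z\|_{L^2},
\]
with $C$ independent of the source.
\item Under the Schauder-type hypothesis $(\mathbf H')$ below on the coefficients and the source, and for $n=2$, $\varphi^*$ is $C^2$ and the adjoint state is continuous.
\item Under $(\mathbf H')$ and for $n=3$, $D^2\varphi^*$ and the adjoint state are continuous outside countably many Lipschitz curves.
\end{itemize}
For $n=3$, the Hessian can be discontinuous on a set of positive length even for $C^\infty$ data (Theorem \ref{ex3}). We leave aside $n=1$, where the system of \cite{G} already gives $C^{2,1}$.

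Section 2 states the problem and derives the optimality system. In Section 3 we bound the potential of the multiplier and the Hessian of the obstacle. Section 4 deals with continuity and ends with the main theorem. Section 5 contains the examples.

%------------------------------------------------------------
\section{Optimal control problem}
%------------------------------------------------------------

Throughout, $\Omega\subset\R^n$ is a bounded Lipschitz domain and $n\in\{2,3\}$. We write $(\cdot,\cdot)$ for the $L^2$ product and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $\Hz$. Functions in $\Hz$ are taken quasi-continuous, and ``q.e.'' means outside a set of zero capacity. Quadratic means are denoted by
\[
[v]_{x,r}:=\Big(\frac1{|B_r|}\int_{B_r(x)}|v|^2\Big)^{1/2}.
\]
Summing over repeated indices, let
\[
\langle Au,v\rangle=\langle A^*v,u\rangle=a(u,v):=\int_\Omega\big(a_{ij}\partial_iu\,\partial_jv+a_i\partial_iu\,v+a_0uv\big)\,dx .
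\]
We always assume
\[
\begin{cases}
a_{ij},a_i,a_0\in L^\infty(\Omega),\quad (a_{ij})\text{ is uniformly elliptic},\\
a\text{ is coercive on }\Hz,\quad f\in H^{-1}(\Omega),\quad z\in\Ld,\quad \nu>0 .
\end{cases}\tag{$\mathbf H$}
\]
For the continuity results we also assume, for some $\alpha\in(0,1)$,
\[
a_{ij}\in C^{1,\alpha}_\loc(\Omega),\qquad a_i,a_0\in C^{0,\alpha}_\loc(\Omega),\qquad y_f:=A^{-1}f\in C^2(\Omega).\tag{$\mathbf H'$}
\]
By Schauder theory, the last condition holds for such coefficients if $f\in C^{0,\alpha}_\loc(\Omega)$.

For $\varphi\in\Hz$, the state $y=\T(\varphi)\in\Hz$ is defined by
\[
y\ge\varphi,\qquad a(y,v-y)\ge\langle f,v-y\rangle\quad\text{for all }v\in\Hz\text{ with }v\ge\varphi .
\]
In terms of $w:=y-\varphi$ and $\lambda:=Ay-f$, this means
\begin{equation}\label{state}
Aw=\lambda+f-A\varphi,\qquad w\ge0,\qquad\lambda\ge0,\qquad\langle\lambda,w\rangle=0 .
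\end{equation}
This is a variational inequality on a fixed cone, so $\T$ is Lipschitz continuous on $\Hz$. With $\U:=H^2(\Omega)\cap\Hz$, the control problem is
\[
\min_{\varphi\in\U}\ J(\varphi):=\tfrac12\|\T(\varphi)-z\|^2_{\Ld}+\tfrac\nu2\|\Delta\varphi\|^2_{\Ld}.\tag{$\mathcal P$}
\]
As in the main theorem of \cite{G}, there is no further constraint on $\varphi$. A \emph{local solution} minimizes $J$ in an $H^2$ neighbourhood. If $\Omega$ is convex or $C^{1,1}$, a global solution exists by the direct method, as in \cite{G}.

\begin{theo}[Mignot \cite{M}]\label{mignot}
Let $\varphi\in\Hz$ and
\[
\Cc:=\{v\in\Hz\mid v\ge0\text{ q.e. on }\{w=0\},\ v=0\ \lambda\text{-a.e.}\}.
\]
The directional derivative of $\T$ at $\varphi$ in a direction $h\in\Hz$ exists in $\Hz$. It equals $h+v_h$, where $v_h\in\Cc$ solves $a(v_h+h,v-v_h)\ge0$ for all $v\in\Cc$.
\end{theo}

The next statement follows by Mignot's classical argument.

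\begin{theo}\label{system}
Let $\varphi$ be a local solution of $(\mathcal P)$ and $\rho:=y-z$. There are $p\in\Hz$ and $\mu\in H^{-1}(\Omega)$, with norms at most $C\|\rho\|_{\Ld}$, such that
\begin{subequations}\label{S}
\begin{gather}
A^*p+\mu=\rho,\label{Sa}\\
\nu(\Delta\varphi,\Delta h)+\langle\mu,h\rangle=0\quad\text{for all }h\in\U,\label{Sb}\\
p\in\Cc,\qquad\langle\mu,v\rangle\ge0\quad\text{for all }v\in\Cc.\label{Sc}
\end{gather}
\end{subequations}
\end{theo}

\begin{proof}
For $h\in\U$ we have $(\rho,h+v_h)+\nu(\Delta\varphi,\Delta h)\ge0$. Using $\pm h$ gives
\[
\nu|(\Delta\varphi,\Delta h)|\le C\|\rho\|_{L^2}\|h\|_{H^1}.
\]
So \eqref{Sb} defines $\mu\in H^{-1}(\Omega)$, and \eqref{Sa} defines $p$. By density,
\[
a(h+v_h,p)+\langle\mu,v_h\rangle\ge0\quad\text{for all }h\in\Hz .
\]
If $h=-v$ with $v\in\Cc$, then $v_h=v$, and so $\langle\mu,v\rangle\ge0$. If $Ah$ is nonnegative on $\Cc$, then $v_h=0$, and so $\langle Ah,p\rangle\ge0$. The bipolar theorem gives $p\in\Cc$.
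\end{proof}

\begin{lem}\label{expansion}
Let $\varphi\in\U$, $\rho=y-z$, and let $p,\mu$ satisfy \eqref{Sa} and \eqref{Sb}. Let $y_h,w_h,\lambda_h$ correspond to $\varphi+h$. Then
\[
I(h):=\langle\lambda_h-\lambda,p\rangle+\langle\mu,w_h-w\rangle
\]
is Lipschitz continuous on $\Hz$, and for $h\in\U$,
\[
J(\varphi+h)-J(\varphi)=I(h)+\tfrac12\|y_h-y\|_{L^2}^2+\tfrac\nu2\|\Delta h\|_{L^2}^2 .
\]
\end{lem}

\begin{proof}
By \eqref{Sa}, $I(h)=(\rho,y_h-y)-\langle\mu,h\rangle$. Expand the two squares in $J$ and use \eqref{Sb}.
\end{proof}

In Sections 3 and 4 we fix a local solution $\varphi$, with its $y,w,\lambda,\rho,p,\mu$.

%------------------------------------------------------------
\section{Estimates for the multipliers and the obstacle}
%------------------------------------------------------------

\subsection{Measures of bounded potential}

Put $N(t):=1/t$ if $n=3$ and $N(t):=\log(3+1/t)$ if $n=2$. This function is decreasing, and for $s,t>0$ and $c\ge1$,
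\begin{equation}\label{N}
N(t/c)\le cN(t),\qquad|N'(t)|\le t^{1-n},\qquad N(t)\le N(s)+s^{2-n}N(t/s).
\end{equation}
A finite signed measure $\sigma$ on $\Omega$ has \emph{bounded potential} if $\int N(|x-\xi|)\,d|\sigma|(\xi)$ is bounded for $x\in\bar\Omega$. Such a measure has no atoms. Given $x_0\in\bar\Omega$, set
\[
U^R_\sigma(x):=\int_{B_R(x_0)}N(|x-\xi|)\,d|\sigma|(\xi),\qquad
\kappa(\sigma,x_0):=\lim_{R\to0}\ \limsup_{x\to x_0}U^R_\sigma(x).
\]
By dominated convergence, $U^R_\sigma(x_0)\to0$ as $R\to0$. The number $\kappa$, which may be positive, measures the concentration of $\sigma$ near $x_0$.

\begin{lem}\label{pot}
Let $\sigma$ have bounded potential. Let $Z(x,\xi)$ be continuous for $x\ne\xi$, with $|Z(x,\xi)|\le C_1N(|x-\xi|)$. Then $P(x):=\int Z(x,\xi)\,d\sigma(\xi)$ is bounded, and for each fixed $R$,
\begin{equation}\label{cont}
|P(x)-P(x_0)|\le C_1\big(U^R_\sigma(x)+U^R_\sigma(x_0)\big)+o(1)\quad\text{as }x\to x_0 .
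\end{equation}
Moreover, $P$ is continuous at $x_0$ if $\kappa(\sigma,x_0)=0$, and $[P-P(x_0)]_{x_0,r}\to0$ as $r\to0$ at every interior point $x_0$.
\end{lem}

\begin{proof}
The integral over the complement of $B_R(x_0)$ is continuous at $x_0$. This gives \eqref{cont} and the continuity statement. By considering $|x_0-\xi|\ge2r$ and $|x_0-\xi|<2r$ separately, one finds $[N(|\cdot-\xi|)]_{x_0,r}\le CN(|x_0-\xi|)$. Minkowski's inequality gives $[U^R_\sigma]_{x_0,r}\le CU^R_\sigma(x_0)$. Take quadratic means in \eqref{cont}, let $r\to0$, and then let $R\to0$.
\end{proof}

\subsection{The potential of the multiplier}

We use the lower potential estimate of Kilpel\"ainen and Mal\'y \cite[Theorem 1.6]{KM} in the following form. Let $L=-\partial_i(a_{ij}\partial_j\,\cdot)$ have bounded measurable, uniformly elliptic coefficients. If $v\in H^1\cap L^\infty(B_{3r}(x))$ and $Lv=m\ge0$, then
\begin{equation}\label{KM}
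\int_0^r\frac{m(B_s(x))}{s^{n-1}}\,ds\le C\essosc_{B_{3r}(x)}v .
\end{equation}
We extend $p,\rho,a_i,a_0$ by zero and $a_{ij}$ by $\delta_{ij}$ outside $\Omega$. We also put $\vartheta_\eps(t):=\min(t/\eps,1)$ for $t\ge0$.

\begin{theo}\label{mult}
The multiplier $\mu$ is a finite measure, and
\begin{equation}\label{bound}
\|p\|_{L^\infty(\Omega)}+\sup_{x\in\bar\Omega}\int_\Omega N(|x-\xi|)\,d|\mu|(\xi)\le C\|\rho\|_{\Ld},
\end{equation}
where $C$ depends only on $a$ and $\Omega$. For each choice of sign and each $x_0\in\bar\Omega$,
\begin{equation}\label{kappa}
\lim_{r\to0}\,[p^\pm]_{x_0,r}=0\quad\Longrightarrow\quad\kappa(\mu^\pm,x_0)=0 .
\end{equation}
If $x_0\in\partial\Omega$, then $\esssup_{B_r(x_0)}|p|\to0$ and $\kappa(\mu,x_0)=0$.
\end{theo}

\begin{proof}
Let $0\le\eta\in C_c^\infty(\R^n)$. Since $p\in\Cc$, the function $\pm\eta\vartheta_\eps(p^\pm)$ belongs to $\Cc$. By \eqref{Sa} and \eqref{Sc},
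\[
a\big(\eta\vartheta_\eps(p^\pm),p^\pm\big)\le(\rho^\pm,\eta).
\]
The terms in which $\vartheta_\eps$ is differentiated are
\[
\frac1\eps\int_{\{0<p^\pm<\eps\}}\eta\,\big(a_{ij}\partial_ip^\pm\partial_jp^\pm+a_i\partial_ip^\pm\,p^\pm\big)\,dx .
\]
The first is nonnegative and the second tends to zero. Hence $a(\eta,p^\pm)\le(\rho^\pm,\eta)$. In other words,
\[
m^\pm:=\rho^\pm-A^*p^\pm
\]
are nonnegative measures on $\R^n$. In $\Omega$ we have $\mu=m^+-m^-$, so $\mu^\pm\le m^\pm$.

The local maximum principle \cite[Theorem 8.17]{GT} gives, for all $x$ and $r\le1$,
\begin{equation}\label{lmp}
\esssup_{B_r(x)}p^\pm\le C[p^\pm]_{x,2r}+Cr^{2-n/2}\|\rho\|_{L^2}.
\end{equation}
Taking $r=1$ proves the bound on $p$.

Let $d$ be the diameter of $\Omega$, and let $B$ be a ball containing the $7d$-neighbourhood of $\Omega$. Define $\Psi^\pm\in H^1_0(B)$ by
\[
L\Psi^\pm=\rho^\pm+\partial_i(a_ip^\pm)-a_0p^\pm .
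\]
By \cite[Theorems 8.16 and 8.24]{GT}, $\Psi^\pm$ is continuous and bounded by $C\|\rho\|_{L^2}$. Also $L(\Psi^\pm-p^\pm)=m^\pm$. Since $N(t)\le C\int_t^{2d}s^{1-n}ds$ for $t\le d$, estimate \eqref{KM} with $r=2d$ and Fubini's theorem prove \eqref{bound}.

For small $r$ and $x\in B_r(x_0)$, \eqref{N} and \eqref{KM} give
\begin{align*}
U^R_{\mu^\pm}(x)&\le N(r)\,\mu^\pm(B_R(x_0))+\int_0^r\frac{m^\pm(B_s(x))}{s^{n-1}}\,ds\\
&\le N(r)\,\mu^\pm(B_R(x_0))+C\essosc_{B_{4r}(x_0)}(\Psi^\pm-p^\pm).
\end{align*}
Let $R\to0$ and then $r\to0$. In view of \eqref{lmp}, we obtain \eqref{kappa}.

Finally, $m^\pm\ge0$ and the coercivity of $a$ imply $p^\pm\le(A^*)^{-1}\rho^\pm$. The right side is continuous on $\bar\Omega$ and vanishes on $\partial\Omega$ \cite[Theorems 8.15 and 8.29]{GT}. Together with \eqref{kappa}, this proves the last statement.
\end{proof}

\subsection{Boundedness of the Hessian}

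Let $\Phi(x):=|x|/(8\pi)$ if $n=3$ and $\Phi(x):=-|x|^2\log|x|/(8\pi)$ if $n=2$. Then $\Delta^2\Phi=-\delta_0$, and $|D^2\Phi(x)|\le CN(|x|)$ on bounded sets.

\begin{theo}\label{C11}
We have $\varphi\in C^{1,1}_\loc(\Omega)$. At every $x_0\in\Omega$, $\nabla\varphi$ is differentiable and $[D^2\varphi-D^2\varphi(x_0)]_{x_0,r}\to0$. If $\kappa(\mu,x_0)=0$, then $D^2\varphi$ is continuous at $x_0$.

If $\partial\Omega$ is $C^\infty$, then $\nu\|\varphi\|_{W^{2,\infty}(\Omega)}\le C(a,\Omega)\|\rho\|_{\Ld}$, and $D^2\varphi$ extends to a function on $\bar\Omega$ which is continuous at each boundary point.
\end{theo}

\begin{proof}
By \eqref{Sb}, $\nu\varphi-\Phi*\mu$ is biharmonic in $\Omega$, hence smooth there. Apply Lemma \ref{pot} with $Z(x,\xi)=D^2\Phi(x-\xi)$. It shows that $D^2\varphi$ is locally bounded, that every point is a Lebesgue point of it, and that it is continuous where $\kappa=0$. By Morrey's inequality, a Lipschitz function is differentiable at each Lebesgue point of its gradient, with the Lebesgue value as derivative. We apply this to $\nabla\varphi$.

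If $\partial\Omega$ is smooth, \eqref{Sb} gives $\nu\varphi(x)=-\int\mathcal G(x,\xi)\,d\mu(\xi)$, where $\mathcal G$ is the Green function of $\Delta^2$ with the boundary conditions $v=\Delta v=0$. By Krasovski\u{\i}'s estimates \cite{K}, $\mathcal G$ is smooth on $\bar\Omega\times\bar\Omega$ off the diagonal, and $|D_x^\beta\mathcal G(x,\xi)|\le CN(|x-\xi|)$ for $|\beta|\le2$. We conclude by Lemma \ref{pot} and Theorem \ref{mult}.
\end{proof}

%------------------------------------------------------------
\section{Optimality conditions and regularity for $(\mathcal P)$}
%------------------------------------------------------------

We now locate the points where $\kappa(\mu,\cdot)>0$. In Subsections 4.1 and 4.2 we assume $(\mathbf H')$ and work near a point $x_0\in\Omega$. Constants may depend on $x_0$ and on the solution.

\subsection{The state and the adjoint state near a contact point}

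\begin{lem}\label{adj}
The function $p$ has a representative such that $[p-p(x_0)]_{x_0,r}\to0$ at every $x_0\in\Omega$. It satisfies \eqref{cont} with $P=p$ and $\sigma=\mu$, for small $R$. If $p(x_0)\ge0$, then $\kappa(\mu^-,x_0)=0$. If $p(x_0)=0$, then $\kappa(\mu,x_0)=0$.
\end{lem}

\begin{proof}
In a ball $B\Subset\Omega$ we may take the matrix $\mathbf a=(a_{ij})$ symmetric, after changing the $a_i$. Let $\Gamma(\cdot,\xi)$ be the standard fundamental solution of $-a_{ij}(\xi)\partial_{ij}$ with pole $\xi$, and let $P(x):=\int_B\Gamma(x,\xi)\,d\mu(\xi)$. We have $|\Gamma|\le CN(|x-\xi|)$ and $|\nabla_x\Gamma|\le C|x-\xi|^{1-n}$. Hence
\[
\int_B|\nabla P|^2\le C\iint N(|\xi-\xi'|)\,d|\mu|(\xi)\,d|\mu|(\xi')<\infty ,
\]
and in $B$,
\[
-\dive(\mathbf a\nabla P)=\mu-\dive\int_B\big(\mathbf a(x)-\mathbf a(\xi)\big)\nabla_x\Gamma(x,\xi)\,d\mu(\xi).
\]
The last integral is bounded by \eqref{bound}. So $-\dive(\mathbf a\nabla(p+P))$ is the sum of an $L^2$ function and the divergence of a bounded field. Thus $p+P$ is continuous in $B$ \cite[Theorem 8.24]{GT}. The statements follow from Lemma \ref{pot} and \eqref{kappa}.
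\end{proof}

We use this representative from now on. By Theorem \ref{C11} and $(\mathbf H')$, $A\varphi-f$ is locally bounded. Test \eqref{state} with $\eta(1-\vartheta_\eps(w))$, where $0\le\eta\in C_c^\infty(\Omega)$, and let $\eps\to0$. This gives the Lewy--Stampacchia inequality $0\le\lambda\le(A\varphi-f)^+$. Hence $u:=y-y_f=A^{-1}\lambda$ belongs to $W^{2,6}_\loc(\Omega)$, and
\begin{equation}\label{u}
w=y_f+u-\varphi,\qquad -a_{ij}\partial_{ij}u=\lambda+F,\qquad F\in C^{0,\gamma}_\loc(\Omega),
\end{equation}
where $\gamma:=\min(\alpha,\frac12)$. The contact set $K:=\{x\in\Omega\mid w(x)=0\}$ is closed in $\Omega$. By \eqref{Sc}, $\mu$ is carried by $K$ and $\lambda p=0$ a.e.

Write $U^R:=U^R_\mu$, let $\mu_R$ be the restriction of $|\mu|$ to $B_R(x_0)$, and define the truncated potential
\[
U^R_r(x):=\int N(r+|x-\xi|)\,d\mu_R(\xi).
\]
The key point of the next lemma is that the exponent $5/4$ exceeds $1$.

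\begin{lem}\label{hess}
Let $x_0\in K$ and $p(x_0)\ne0$. There is a symmetric matrix $M$ such that
\begin{equation}\label{M}
[D^2u-M]_{x_0,r}+[\lambda]_{x_0,r}\to0\quad\text{as }r\to0 .
\end{equation}
There are also $\delta_*,R_*,C>0$ with the following property. If $R\le R_*$, $\delta\le\delta_*$, $x_k\to x_0$, $0<r_k\le|x_k-x_0|$ and $U^R_{r_k}(x_k)\le\delta$, then
\begin{equation}\label{super}
\limsup_{k\to\infty}\,[D^2u-M]_{x_k,r_k}\le C\delta^{5/4}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the density of $\{p=0\}$.} Let $C_1$ be the constant in \eqref{cont} for $p$. Put $b:=|p(x_0)|/(3C_1)$ and $\delta_*:=b/6$, and choose a small $R_*$ with $U^{R_*}(x_0)\le\delta_*$. By \eqref{cont}, for each $R\le R_*$ there is a neighbourhood $O_R\subset B_{R}(x_0)$ of $x_0$ such that
\[
U^R\ge b\quad\text{on }O_R\cap\{p=0\}.
\]
The constants below do not depend on $R$.

Suppose that $B_s(x)\subset O_R$ and $U^R_s(x)\le\delta_*$. For $x'\in B_s(x)$, we use \eqref{N} in the cases $|x'-\xi|\ge s$ and $|x'-\xi|<s$ to get
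\[
U^R(x')\le3U^R_s(x)+s^{2-n}\int_{B_{2s}(x)}N(|x'-\xi|/s)\,d\mu_R(\xi).
\]
The last term is therefore at least $b/2$ where $p(x')=0$. Since $N(|\cdot|)\in L^{5/2}_\loc(\R^n)$, Minkowski's inequality bounds its $L^{5/2}$ mean over $B_s(x)$ by $C\omega(s)$, where
\[
\omega(s):=s^{2-n}\mu_R(B_{2s}(x)).
\]
By Chebyshev's inequality, $|\{p=0\}\cap B_s(x)|\le Cs^n\omega(s)^{5/2}$. As $\lambda$ is locally bounded and $\lambda p=0$,
\begin{equation}\label{dens}
[\lambda]_{x,s}\le C\omega(s)^{5/4}.
\end{equation}

\emph{Step 2: Campanato iteration.} Let $M(s)$ be the mean of $D^2u$ on $B_s(x)$, and $E(s):=[D^2u-M(s)]_{x,s}$. By \eqref{u} and $D^2u\in L^6_\loc$, we can write
\[
-a_{ij}(x)\partial_{ij}u=F(x)+g\ \text{ in }B_s(x),\qquad[g]_{x,s}\le[\lambda]_{x,s}+Cs^\gamma .
\]
Let $u_1$ be the volume potential of $g\mathbf 1_{B_s(x)}$ for this constant coefficient operator. Then $[D^2u_1]_{x,s}\le C[g]_{x,s}$, and $D^2(u-u_1)$ solves the homogeneous equation. Interior estimates give
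\[
E(\theta s)\le C\theta E(s)+C\theta^{-n/2}[g]_{x,s}\qquad(0<\theta\le\tfrac12).
\]
We fix $\theta$ so that, by \eqref{dens},
\begin{equation}\label{iter}
E(\theta s)\le\tfrac12E(s)+C\big(s^\gamma+\omega(s)^{5/4}\big).
\end{equation}

Now suppose that $0<r\le s$ and $U^R_r(x)\le\delta\le\delta_*$. Since $U^R_r(x)$ decreases in $r$, \eqref{iter} holds at all scales $s_j:=\theta^js\ge r$. A point $\xi$ contributes to $\omega(s_j)$ only if $s_j\ge(r+|x-\xi|)/3$. Therefore
\[
\sum_{s_j\ge r}\omega(s_j)\le CU^R_r(x)\le C\delta,\qquad\sum_{s_j\ge r}\omega(s_j)^{5/4}\le C\delta^{5/4}.
\]
Summing \eqref{iter}, we obtain
\begin{equation}\label{sum}
\sum_{s_j\ge r}E(s_j)\le2E(s)+C\big(s^\gamma+\delta^{5/4}\big).
\end{equation}
Note also that $|M(s_{j+1})-M(s_j)|\le CE(s_j)$.

\emph{Step 3: conclusion.} For $x=x_0$ and $\delta=\delta_*$, every $r\in(0,s]$ is allowed. So $E(s_j)$ and $\omega(s_j)$ are summable, and $M(s_j)$ converges to some $M$. With \eqref{dens}, this proves \eqref{M}. For general $x$, \eqref{sum} gives
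\[
[D^2u-M]_{x,r}\le C\big([D^2u-M]_{x,s}+s^\gamma+\delta^{5/4}\big).
\]
Take $x=x_k$, $r=r_k$ and $s=|x_k-x_0|$. Then $[D^2u-M]_{x,s}\le C[D^2u-M]_{x_0,2s}\to0$, and \eqref{super} follows.
\end{proof}

At a point $x_0\in K$ with $p(x_0)\ne0$, define
\[
\mathsf H:=D^2y_f(x_0)+M-D^2\varphi(x_0),\qquad W(x):=\tfrac12\mathsf Hx\cdot x,
\]
and $w_r(x):=r^{-2}w(x_0+rx)$. By \eqref{M}, Theorem \ref{C11} and Poincar\'e's inequality, there are affine functions $l_r$ with $w_r-W-l_r\to0$ in $H^2(B_2)\subset C(\bar B_2)$. Since $w_r(0)=0$, we have $l_r(0)\to0$. Since $w_r\ge0$, we have $t|\nabla l_r|\le Ct^2+o(1)$ for every $t\in(0,1)$, so $\nabla l_r\to0$. Thus
\begin{equation}\label{blow}
w_r\to W\ \text{ in }H^2(B_2)\text{ and uniformly on }B_2,\qquad\mathsf H\ge0 .
\end{equation}

\subsection{Contact points of rank at most one}

\begin{lem}\label{pos}
If $x_0\in K$, $p(x_0)>0$ and $\rank\mathsf H\le1$, then $\kappa(\mu,x_0)=0$.
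\end{lem}

\begin{proof}
Choose orthonormal vectors $e_1,\dots,e_{n-1}$ in the kernel of $\mathsf H$. Write $\operatorname{tr}'X:=\sum_{i<n}Xe_i\cdot e_i$ for a matrix $X$, and
\[
\D_rv(x):=r^{-2}\sum_{i<n}\big(v(x+re_i)+v(x-re_i)-2v(x)\big).
\]
We claim that, when $r+|\xi|$ is small,
\begin{equation}\label{kernel}
cN(r+|\xi|)\le\D_r\Phi(\xi)\le CN(|\xi|),\qquad c>0 .
\end{equation}
For $n=2$, this follows by averaging $\partial_{e_1e_1}\Phi(x)=\frac1{4\pi}\log\frac1{|x|}+O(1)$ over the segment $[\xi-re_1,\xi+re_1]$ with the triangular weight. For $n=3$, each second difference of $|\cdot|$ at $\xi$ lies between $0$ and $\min(2r,Cr^2/|\xi|)$. It is at least $r$ if $|\xi|\le r/2$. If $|\xi|>r/2$, choose $i\in\{1,2\}$ with $(\xi\cdot e_i)^2\le|\xi|^2/2$. Then, for $|t|\le r$,
\[
\frac{d^2}{dt^2}|\xi+te_i|=\frac{|\xi|^2-(\xi\cdot e_i)^2}{|\xi+te_i|^3}\ge\frac1{54|\xi|}.
\]
This proves \eqref{kernel}.

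Suppose that $\kappa:=\kappa(\mu,x_0)>0$. Fix $0<\delta<\min(\delta_*,\kappa/3)$, and let $R\le R_*$ be small, with $U^R(x_0)<\delta$. If $x$ is close to $x_0$ and $x'$ is a point of $K$ nearest to $x$, then $|x'-\xi|\le2|x-\xi|$ for $\xi\in K$. Hence $U^R(x')\ge U^R(x)/2$. So there are $x_k\in K$ with $x_k\to x_0$ and $U^R(x_k)>\delta$. On the other hand,
\[
U^R_{|x_k-x_0|}(x_k)\le U^R(x_0)<\delta
\]
by the triangle inequality. By continuity in $r$, there is $r_k\in(0,|x_k-x_0|)$ with $U^R_{r_k}(x_k)=\delta$.

The operator $\D_r$ vanishes on affine functions and is exact on quadratic ones. By the embedding $H^2(B_1)\subset C(\bar B_1)$ and scaling,
\[
|\D_{r_k}u(x_k)-\operatorname{tr}'M|\le C[D^2u-M]_{x_k,r_k}.
\]
With \eqref{super} and $y_f\in C^2$, this gives
\begin{equation}\label{up}
\limsup_k\D_{r_k}y(x_k)\le\operatorname{tr}'\big(D^2y_f(x_0)+M\big)+C\delta^{5/4}.
\end{equation}

Next write $\nu\varphi=\Phi*(\mathbf 1_{B_R(x_0)}\mu)+\psi_R$. The function $\psi_R$ is smooth near $x_0$, and $|D^2\psi_R(x_0)-\nu D^2\varphi(x_0)|\le CU^R(x_0)$. Using $\mu=|\mu|-2\mu^-$ and \eqref{kernel}, we get
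\begin{equation}\label{low}
\begin{split}
\nu\liminf_k\D_{r_k}\varphi(x_k)\ge{}&\nu\operatorname{tr}'D^2\varphi(x_0)+c\delta\\
&-CU^R(x_0)-C\limsup_{x\to x_0}U^R_{\mu^-}(x).
\end{split}
\end{equation}
Since $w\ge0=w(x_k)$, we have $\D_{r_k}\varphi(x_k)\le\D_{r_k}y(x_k)$. As $\operatorname{tr}'\mathsf H=0$, \eqref{up} and \eqref{low} imply
\[
c\delta\le C\delta^{5/4}+CU^R(x_0)+C\limsup_{x\to x_0}U^R_{\mu^-}(x),
\]
with constants independent of $R$ and $\delta$. By Lemma \ref{adj}, $\kappa(\mu^-,x_0)=0$. Letting $R\to0$ leaves $c\delta\le C\delta^{5/4}$, which is false for small $\delta$.
\end{proof}

So far only the system \eqref{S} has been used. For the other sign of $p$ we use minimality itself.

\begin{lem}\label{neg}
There is no $x_0\in K$ with $p(x_0)<0$ and $\rank\mathsf H\le1$.
\end{lem}

\begin{proof}
Suppose that $x_0$ is such a point. After a rotation, $W=\frac\beta2x_n^2$ with $\beta\ge0$. Put $A_0:=-a_{ij}(x_0)\partial_{ij}$.

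\emph{Step 1: perturbation of the blow-up.} Let $t>0$ be small. If $\beta=0$, set $W_t:=0$ and $\Lambda_t:=t\mathbf 1_{B_1}$. If $\beta>0$, take $0\le\eta\in C_c^\infty(B_1)$ with $\eta=1$ on $B_{1/2}$, and set
\[
W_t:=\tfrac\beta2\big((|x_n|-t\eta)^+\big)^2,\qquad\Lambda_t:=\beta a_{nn}(x_0)\mathbf 1_{\{|x_n|<t\eta\}}.
\]
In both cases $W_t$ is $C^{1,1}$, $W_t\ge0$, $\Lambda_t\ge0$ and $\Lambda_tW_t=0$. Outside $B_1$ we have $W_t=W$ and $\Lambda_t=0$. Direct differentiation gives
\begin{equation}\label{gain}
\|\Lambda_t-A_0(W_t-W)\|_{L^\infty}\le Ct,\qquad\int\Lambda_t\,dx\ge ct,\quad c>0 .
\end{equation}

\emph{Step 2: gluing.} Take $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$. Let $(\tilde w,\tilde\lambda)$ equal $(w,\lambda)$ outside $B_{2r}(x_0)$, and for $x\in B_2$ let
\[
\tilde w(x_0+rx):=r^2\big(\zeta W_t+(1-\zeta)w_r\big)(x),\qquad\tilde\lambda(x_0+rx):=\Lambda_t(x).
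\]
Put $g:=\tilde\lambda-\lambda-A(\tilde w-w)$ and $h:=A^{-1}g$. The pair $(\tilde w,\tilde\lambda)$ solves \eqref{state} for the obstacle $\varphi+h$, so it is $(w_h,\lambda_h)$.

The function $g$ vanishes outside $B_{2r}(x_0)$. By \eqref{M} and \eqref{blow}, $g(x_0+r\,\cdot)\to\Lambda_t-A_0(W_t-W)$ in $L^2(B_2)$. So for fixed $t$ and small $r$,
\begin{equation}\label{g}
\|g\|_{L^2}\le Ctr^{n/2},\qquad\|g\|_{L^1}\le Ctr^n .
\end{equation}
Furthermore,
\[
|\langle\mu,\tilde w-w\rangle|\le Cr^2|\mu|(B_{2r}(x_0))\le Cr^nU^{2r}(x_0)=o(r^n).
\]
Since $x_0$ is a Lebesgue point of $p$, it follows that
\begin{equation}\label{I}
\lim_{r\to0}r^{-n}I(h)=p(x_0)\int\Lambda_t\,dx\le-c|p(x_0)|\,t .
\end{equation}

\emph{Step 3: an admissible competitor.} The function $h$ need not be $H^2$ up to $\partial\Omega$, so we modify it. Fix a ball $B\Subset\Omega$ centred at $x_0$, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\bar B$. Interior regularity gives $\|\chi A^{-1}g\|_{H^2}\le C\|g\|_{L^2}$.

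Since $(A^*)^{-1}$ is bounded from $L^2$ to $L^\infty$, we have $\|A^{-1}g\|_{L^2}\le C\|g\|_{L^1}$. If $g$ is supported in $B$, then $A^{-1}g$ solves the homogeneous equation outside $\bar B$. Applying Caccioppoli's inequality, Rellich's theorem and Caccioppoli's inequality again, we see that
\[
\{(1-\chi)A^{-1}g\mid g\in L^2(B),\ \|g\|_{L^1}\le1\}
\]
is relatively compact in $\Hz$. Given $\eps>0$, this set lies within distance $\eps$ of a finite dimensional subspace of $C_c^\infty(\Omega)$. Let $\Pi$ be the $H^1$-orthogonal projection on that subspace. Then $\tilde h:=\chi h+\Pi((1-\chi)h)\in\U$ satisfies
\[
\|\tilde h-h\|_{H^1}\le\eps\|g\|_{L^1},\qquad\|\tilde h\|_{H^2}\le C_\eps\|g\|_{L^2}.
\]
By Lemma \ref{expansion}, \eqref{g} and \eqref{I},
\[
\limsup_{r\to0}r^{-n}\big(J(\varphi+\tilde h)-J(\varphi)\big)\le-c|p(x_0)|\,t+C\eps t+C_\eps t^2 .
\]
Choose $\eps$ and then $t$ so that the right side is negative. As $\tilde h\to0$ in $H^2$ when $r\to0$, this contradicts local optimality.
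\end{proof}

\subsection{The main theorem}

\begin{theo}\label{main}
Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain and assume $(\mathbf H)$. Let $\varphi^*$ be a local solution of $(\mathcal P)$ and $y^*=\T(\varphi^*)$. Then the optimality system \eqref{S} holds with $p^*\in\Hz\cap L^\infty(\Omega)$ and with a finite measure $\mu^*\in H^{-1}(\Omega)$ of bounded potential. Moreover:
\begin{enumerate}
\item[(i)] $\varphi^*\in C^{1,1}_\loc(\Omega)$, and $\varphi^*$ is twice differentiable at every point of $\Omega$. If $\partial\Omega$ is $C^\infty$, then
\[
\nu\|\varphi^*\|_{W^{2,\infty}(\Omega)}\le C(a,\Omega)\,\|y^*-z\|_{\Ld}.
\]
\item[(ii)] If $(\mathbf H')$ holds and $n=2$, then $\varphi^*\in C^2(\Omega)$ and $p^*\in C(\bar\Omega)$. If also $\partial\Omega$ is $C^\infty$, then $\varphi^*\in C^2(\bar\Omega)$.
\item[(iii)] If $(\mathbf H')$ holds and $n=3$, then $D^2\varphi^*$ and $p^*$ are continuous at every point of $\Omega\setminus\Sigma$, where $\Sigma\subset\{y^*=\varphi^*,\ p^*\ne0\}$ is covered by countably many Lipschitz curves.
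\end{enumerate}
\end{theo}

\begin{proof}
The first statement and (i) follow from Theorems \ref{system}, \ref{mult} and \ref{C11}. Assume $(\mathbf H')$ and set
\[
\Sigma:=\{x\in\Omega\mid\kappa(\mu^*,x)>0\}\subset K .
\]
By Theorem \ref{C11} and Lemma \ref{adj}, $D^2\varphi^*$ and $p^*$ are continuous at each point of $\Omega\setminus\Sigma$.

Let $x_0\in\Sigma$. Lemma \ref{adj} gives $p^*(x_0)\ne0$, and Lemmas \ref{pos} and \ref{neg} give $\rank\mathsf H\ge2$. If $\rank\mathsf H=n$, then $x_0$ is isolated in $K$ by \eqref{blow}. As $\mu^*$ has no atoms, it would then vanish near $x_0$, which is impossible. Hence
\[
2\le\rank\mathsf H\le n-1 .
\]
For $n=2$ this shows that $\Sigma$ is empty. With the boundary statements of Theorems \ref{mult} and \ref{C11}, we obtain (ii).

For $n=3$, the kernel of $\mathsf H$ is spanned by a unit vector $e$. By \eqref{blow}, the only possible limits of $(x-x_0)/|x-x_0|$ as $x\to x_0$ in $K$ are $\pm e$. Some coordinate of $e$ has modulus larger than $1/2$. So there are $i\in\{1,2,3\}$ and $j\in\mathbb N$ such that
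\[
|x-x_0|\le2|(x-x_0)_i|\quad\text{for all }x\in K\cap B_{1/j}(x_0).
\]
Divide the set of points of $\Sigma$ with given $i,j$ into finitely many pieces of diameter less than $1/j$. Each piece is a Lipschitz graph over a subset of the $i$-th axis, and so lies on a Lipschitz curve. This proves (iii).
\end{proof}

\begin{rem}
The system of \cite{G} is contained in \eqref{state} and \eqref{S}, with $\xi^*=-\lambda$. Indeed, $\pm w\in\Cc$ and $p^*\in\Cc$ give
\[
\langle\mu^*,y^*-\varphi^*\rangle=0,\qquad\langle\lambda,p^*\rangle=0,\qquad(y^*-z,p^*)-a(p^*,p^*)=\langle\mu^*,p^*\rangle\ge0 .
\]
The signs in (3.a) and (6.a) of \cite{G} should be read as in \eqref{Sb} and in the last relation; these are the signs given by the approximate problems of that paper. If $\Delta$ maps $\U$ onto $\Ld$, for instance if $\Omega$ is convex or $C^{1,1}$, then \eqref{Sb} also gives $\nu\Delta\varphi^*=(-\Delta)^{-1}\mu^*\in\Hz$. Global $H^2$ regularity of this kind is used in \cite{G}, but is not needed for the interior statements above.
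\end{rem}

%------------------------------------------------------------
\section{Sharpness of the regularity}
%------------------------------------------------------------

In this section $\Omega=B_5$, $A=-\Delta$, $G:=A^{-1}$, and $\nu>0$ is arbitrary.

\begin{lem}\label{verif}
Let $\mu\ge0$ have bounded potential and compact support in $\Omega$. Let $0\le w\in\Hz\cap C(\Omega)$ vanish $\mu$-a.e., and let $\Theta$ be a constant with $G\mu\le\Theta\,G1$. Put
\[
\varphi^*:=-\nu^{-1}G^2\mu,\qquad y^*:=\varphi^*+w,\qquad f:=-\Delta y^*,\qquad z:=y^*-\Theta .
\]
Then $\varphi^*$ is the unique global solution of $(\mathcal P)$.
\end{lem}

\begin{proof}
Such a $\Theta$ exists, since $G\mu$ is bounded and is smooth near $\partial\Omega$. We have $\T(\varphi^*)=y^*$ and $\lambda=0$. Equations \eqref{Sa} and \eqref{Sb} hold with $p=G(\Theta-\mu)\ge0$. Hence $I(h)=\langle\lambda_h,p\rangle+\langle\mu,w_h\rangle\ge0$ for all $h$, and Lemma \ref{expansion} applies.
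\end{proof}

The next example uses very thin needles, in the spirit of Lebesgue's spine, and the classical plane wave computation of the potential of an ellipsoidal shell.

\begin{theo}\label{ex3}
For $n=3$ there are $f,z\in C^\infty(\bar\Omega)$ such that $(\mathcal P)$ has a unique global solution $\varphi^*$, and $D^2\varphi^*$ is discontinuous at every point of a compact set of positive length.
\end{theo}

\begin{proof}
\emph{Step 1: one needle.} Write $x'=(x_1,x_2)$. For $0<\eps<1$, let $S_\eps:=\operatorname{diag}(\eps,\eps,1)$ and $E_\eps:=S_\eps\bar B_1$. Let $de$ be the uniform probability on the unit sphere, $\sigma_\eps$ its image under $S_\eps$, and $b(e):=|S_\eps e|$. By Archimedes' theorem, the image of $\sigma_\eps$ under $\xi\mapsto\xi\cdot e$ is uniform on $[-b(e),b(e)]$. Since $|x|=2\int|x\cdot e|\,de$, we obtain
\[
V_\eps(x):=\Phi*\sigma_\eps(x)=\frac1{8\pi}\int\frac{(x\cdot e)^2+b(e)^2-\big((|x\cdot e|-b(e))^+\big)^2}{b(e)}\,de .
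\]
Let $Q_\eps$ be the same integral without the last term of the numerator. Then $V_\eps\le Q_\eps$, with equality on $E_\eps$, and $\Delta V_\eps\le\Delta Q_\eps$. By symmetry, $Q_\eps=\tau_\eps|x'|^2+q_\eps$, where
\[
\tau_\eps=\frac1{8\pi}\int\frac{e_1^2}{b(e)}\,de,\qquad q_\eps(x)=\frac1{8\pi}\int\Big(b(e)+\frac{e_3^2\,x_3^2}{b(e)}\Big)de .
\]
As $\eps\downarrow0$, $b(e)$ decreases to $|e_3|$. So $\tau_\eps\to\infty$, while the coefficients of $q_\eps$ stay bounded.

Take $\zeta\in C_c^\infty(B_3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_2$. Put $\psi_\eps:=(\zeta q_\eps+(1-\zeta)V_\eps)/\tau_\eps$. Then $\psi_\eps\to0$ in $C^\infty_\loc(\R^3)$, and
\begin{equation}\label{block}
|x'|^2+\psi_\eps-V_\eps/\tau_\eps=(1-\zeta)|x'|^2+\zeta\,(Q_\eps-V_\eps)/\tau_\eps .
\end{equation}
This function is nonnegative, vanishes on $E_\eps$, and equals $|x'|^2$ outside $B_3$.

\emph{Step 2: infinitely many needles.} Let $X$ be a Cantor set of positive length in the segment $\{x'=0,\ 0\le x_3\le1\}$. Let its bounded gaps on the axis have midpoints $c_k$ and lengths $6\ell_k$. The open balls $B^k:=B_{3\ell_k}(c_k)$ are disjoint. Let $\psi^k$ and $V^k$ be the images of $\psi_{\eps_k}$ and $V_{\eps_k}/\tau_{\eps_k}$ under the scaling
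\[
v\mapsto\ell_k^2\,v\big((\cdot-c_k)/\ell_k\big),
\]
which leaves $|x'|^2$ unchanged. We choose $\eps_k$ so small that $\tau_{\eps_k}\ge2^k$ and $\|\psi^k\|_{C^k(\bar\Omega)}\le2^{-k}$.

We have $V^k=\Phi*\sigma^k$, where $\sigma^k\ge0$ has mass $\ell_k/\tau_{\eps_k}$ and is carried by the needle $c_k+\ell_kE_{\eps_k}$. Its Newtonian potential $\Delta V^k$ is at most $C$ everywhere, and at most $C2^{-k}$ outside $B^k$. So $\mu:=\nu\sum_k\sigma^k$ has bounded potential. Set
\[
V:=\sum_kV^k,\qquad\psi:=|x'|^2+\sum_k\psi^k\in C^\infty(\bar\Omega),\qquad w:=\chi\,(\psi-V),
\]
where $0\le\chi\in C_c^\infty(\Omega)$ and $\chi=1$ on $B_4$. By \eqref{block}, $w$ is nonnegative, vanishes on all the needles, and equals $|x'|^2$ on $B_4\setminus\bigcup_kB^k$.

Apply Lemma \ref{verif}. The function $\varphi^*-V$ is biharmonic with smooth boundary data. Hence
\[
y^*=(\varphi^*-V)+\chi\psi+(1-\chi)V\in C^\infty(\bar\Omega),
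\]
and so $f,z\in C^\infty(\bar\Omega)$. The horizontal plane through a point $x\in X$ meets no $B^k$, so $\partial_{11}w(x)=2$. But $x$ is a limit of centres $c_k$, where $\partial_{11}w=0$. Therefore $\partial_{11}\varphi^*=\partial_{11}y^*-\partial_{11}w$ is discontinuous at $x$.
\end{proof}

\begin{rem}
In the plane, the condition $A^{-1}f\in C^2$ cannot be replaced by $A^{-1}f\in C^{1,1}$. In Lemma \ref{verif}, take $w=0$ and one of the classical positive measures whose logarithmic potential is bounded and discontinuous. Then $\varphi^*=A^{-1}f$ is $C^{1,1}$, but $\nu\Delta\varphi^*=G\mu$ is discontinuous.
\end{rem}

\begin{rem}
In Theorem \ref{main}(ii), no modulus of continuity of $D^2\varphi^*$ follows from bounds on the data. For $n=2$, let $\sigma_\eps$ be the uniform probability on the circle $|x|=\eps$, and $V_\eps:=\Phi*\sigma_\eps$. Put $\tau_\eps:=(\log\frac1\eps-1)/(8\pi)$ and $q_\eps:=V_\eps(0)$. The function $V_\eps$ is radial and $\Delta V_\eps\le4\tau_\eps$, with equality on $B_\eps$. Hence $V_\eps\le Q_\eps:=\tau_\eps|x|^2+q_\eps$, with equality on $\bar B_\eps$.

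Apply Lemma \ref{verif} with $\mu=\nu\sigma_\eps/\tau_\eps$ and with $w$ equal to $\chi$ times \eqref{block}, where now $x'=x$. The constant $\Theta$ can be taken independent of $\eps$, and $y^*_\eps\to\chi|x|^2$ in $C^\infty(\bar\Omega)$. So the data converge in $C^\infty(\bar\Omega)$. However,
\[
\Delta\varphi^*_\eps(x)=\frac1{2\pi\tau_\eps}\log\frac5{\max(\eps,|x|)}
\]
tends to $4$ at $x=0$ and to $0$ elsewhere.
\end{rem}

%------------------------------------------------------------
\section*{Conclusion}
%------------------------------------------------------------

In dimensions two and three, locally optimal obstacles for $(\mathcal P)$ are locally $C^{1,1}$ under $(\mathbf H)$ alone. Under $(\mathbf H')$ they are $C^2$ in the plane, and in dimension three their Hessian can be discontinuous only on countably many Lipschitz curves. In dimension three, $C^{1,1}$ cannot be improved to $C^2$ and the dimension of the exceptional set cannot be lowered, even for smooth data. We have not treated constraints on the obstacle, nor H\"older continuity of the Hessian of an individual planar solution.

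\end{document}
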